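# The Limits of Rewriting Regular Path Queries using Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francis, Segoufin and Sirangelo proved that when a view made of Regular Path Queries (RPQ) determines an RPQ in a monotone way, the query has a Datalog rewriting. We study how far each of the three hypotheses can be relaxed. As a standing assumption, no view or query language contains the empty word.

We define the *width* of a language and extend the theorem to all views of finite width. We then prove a converse. Take any class of recursively enumerable languages that contains the regular languages and one fixed one-counter language, and is closed under inverse morphisms and regular intersections. If it contains a language of infinite width, then views from this class monotonically determine some RPQ whose rewritings are all coNP-hard and all outside Datalog. Deterministic one-counter views suffice for this.

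Without monotonicity, rewriting can be as hard as separating any given pair of disjoint NP sets, and it can be impossible in fixed-point logic with counting. Both results hold for finite languages. Hence RPQ determinacy does not imply polynomial-time rewriting unless P = NP ∩ coNP. The hardness for NP pairs also holds for context-free queries monotonically determined by RPQ views.

## 1. Introduction

A graph database is a finite edge-labeled graph. A path query is given by a language, and returns the endpoints of the paths whose label is in that language. It is an RPQ when the language is regular. A view $\mathbf V$ is a finite set of path queries. In data integration, caching and access control, one has to answer a query $Q$ on a database $D$ while seeing only $\mathbf V(D)$. If this is always possible, $\mathbf V$ *determines* $Q$, and a query computing $Q(D)$ from $\mathbf V(D)$ is a *rewriting*.

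Francis, Segoufin and Sirangelo [10] showed that a rewriting exists in Datalog, and hence in polynomial time, under three hypotheses: the view is regular, the query is regular, and $Q(D)$ depends monotonically on $\mathbf V(D)$. Outside this setting they obtained weaker bounds. With context-free views there is a rewriting in coNP. Without monotonicity there is one in NP and one in coNP, and they left open whether there is one in polynomial time.

Lower bounds on certain answers do not settle these questions. A rewriting has to be correct only on actual view images, and certain answers can be coNP-hard even when a Datalog rewriting exists [10, Section 6.1]. A lower bound must produce exact view images without knowing the answer to the query. It must do so for a view that determines the query on *all* databases.

Our main result locates the boundary for views. The *width* of a language is the size of the largest induced matching that its path query can create across a point of a simple path. We show that Datalog rewritings exist for all views of finite width. These include views such as "at least as many $a$'s as $b$'s" and "different numbers of $a$'s and $b$'s". Conversely, in a class of recursively enumerable languages satisfying the closure conditions of Definition 3.3, any language of infinite width leads to an instance with only coNP-hard rewritings. The language $\{a^nb^n\}$ has infinite width, so the coNP bound of [10] for context-free views is tight.

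We then drop monotonicity. We show that RPQ determinacy always yields polynomial-time rewritings if and only if every two disjoint NP sets can be separated in polynomial time. A positive answer to the question of [10] would therefore give P = NP ∩ coNP, and a polynomial-time factoring algorithm. Unconditionally, fixed-point logic with counting is not a sufficient rewriting language. Both lower bounds use only words of length at most five.

Finally, we keep monotonicity and regular views, and let the query be context-free. The same equivalence with NP pairs holds there.

**Related work.** Monotone determinacy for RPQs was studied by Calvanese, De Giacomo, Lenzerini and Vardi [7]. We use their connection between certain answers and constraint satisfaction [6], and their way of storing node colors in edge labels [5]. Our upper bound follows the two steps of [10], from simple paths to all databases. It replaces the finite-index argument used there by a covering argument from the theory of mim-width, due to Belmonte and Vatshelle [2]. Hiding a long computation behind context-free views also goes back to [10, Section 4.2], where it shows that recognizing view images is undecidable.

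Głuch, Marcinkowski and Ostropolski-Nalewaja proved that RPQ determinacy is undecidable [11], even for finite languages [12]. We borrow three devices from them: putting forbidden paths in both the query and the view, growing a grid by comparing two databases, and linking all nodes to two fixed endpoints. Their results concern deciding determinacy. Ours concern the cost of rewriting for a fixed view and query, when determinacy holds.

Lower bounds on rewritings are known for richer languages. Nash, Segoufin and Vianu [16] prove such bounds for first-order queries. Benedikt, Kikot, Ostropolski-Nalewaja and Romero [3] give a monadic Datalog query that is monotonically determined by unions of conjunctive queries and has no Datalog rewriting. They also show that Datalog queries and views can require rewritings of very high complexity. Those constructions are not path queries.

## 2. Preliminaries

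**Databases and queries.** A database over an alphabet $\sigma$ is a finite directed graph with edges labeled in $\sigma$. For a language $X$, let $X(D)$ be the set of pairs joined in $D$ by a path, not necessarily simple, with label in $X$. We identify a path query with its language.

The languages of views and queries never contain the empty word $\varepsilon$. Some such convention is needed. The view $\{\varepsilon\mid a,\ aa^+\}$ determines $a^+$ monotonically, but no rewriting is preserved under homomorphisms, because the view of one $a$-edge maps to the view of one isolated node.

**Views and rewritings.** The *view image* $\mathbf V(D)$ has the relations $V(D)$ for $V\in\mathbf V$. As in [10], its nodes are those occurring in these relations.

The view $\mathbf V$ *determines* $Q$ if $\mathbf V(D)=\mathbf V(D')$ implies $Q(D)=Q(D')$. It does so *in a monotone way* if $\mathbf V(D)\subseteq\mathbf V(D')$ implies $Q(D)\subseteq Q(D')$. A *rewriting* is a query $R$ such that $R(\mathbf V(D))=Q(D)$ for all $D$. Complexity always means data complexity.

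If $\mathbf V$ determines $Q$, then every node occurring in $Q(D)$ is a node of $\mathbf V(D)$. Otherwise, renaming it would change the answer without changing the view.

**Logics.** Datalog has no negation or inequality. Its queries are preserved under homomorphisms and are definable in the finite-variable infinitary logic $L^\omega_{\infty\omega}$. The extension of this logic by counting quantifiers is $C^\omega_{\infty\omega}$, which contains fixed-point logic with counting. Two structures agree on its $k$-variable sentences if Duplicator wins the bijective $k$-pebble game on them [14].

**NP pairs.** An *NP pair* is a pair $(A_0,A_1)$ of disjoint sets in NP [13]. It is *P-separable* if some set in P contains $A_1$ and avoids $A_0$.

We say that $(\mathbf V,Q)$ is *hard for* $(A_0,A_1)$ if there is a polynomial-time map $w\mapsto(E,u,v)$ with the following property. Whenever $w\in A_s$, we have $E=\mathbf V(D)$ for some $D$ such that $(u,v)\in Q(D)$ iff $s=1$. Every rewriting then separates the pair.

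**Two notations.** For a structure $J$, let $J^+$ be $J$ with two new nodes $\mathsf{src}$ and $\mathsf{tgt}$, and with edges $\mathsf{In}(\mathsf{src},z)$ and $\mathsf{Out}(z,\mathsf{tgt})$ for every node $z$ of $J$. A homomorphism $J\to T$ extends to a homomorphism $J^+\to T^+$.

We will use the labeled edges of a structure $T$ as letters. A *walk* of $T$ is a nonempty word of such letters in which each edge starts where the previous one ends.

## 3. Monotone determinacy and non-regular views

**Definition 3.1 (Width).** The *width* $\mu(L)$ of a language $L$ is the supremum of the numbers $k$ for which there are words $x,y$, suffixes $x_1,\dots,x_k$ of $x$ and prefixes $y_1,\dots,y_k$ of $y$ such that
$$x_iy_j\in L\iff i=j.$$

**Example 3.2.**

1. Take a nondeterministic automaton with $n$ states and integer weights. The words having an accepting run of nonnegative weight form a language of width at most $n$. Indeed, if $k>n$, then two such runs, on $x_iy_i$ and $x_jy_j$, are in the same state at the cut. Exchanging their second halves preserves the sum of their weights, so $x_iy_j$ or $x_jy_i$ is accepted. This covers the regular languages and $\{w:|w|_a\ge|w|_b\}$.
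2. Let $f$ map words to a field, and suppose that the matrix $(f(xy))_{x,y}$ has rank $n$. Then $\{w:f(w)\neq0\}$ has width at most $n$, since a witness gives an invertible diagonal submatrix. This covers $\{w:|w|_a\ne|w|_b\}$.
3. If $\triangleright$ and $\triangleleft$ are fresh letters, then $\triangleright K\triangleleft$ has width at most 2 for every language $K$. The $x_i$ are distinct, and each is either empty or starts at the last $\triangleright$ of $x$.
4. The language $\{a^nb^n:n\geq1\}$ has infinite width: take $x_i=a^i$ and $y_j=b^j$.

A word over $\{\mathsf{inc},\mathsf{dec},\mathsf{zero}\}$ is *legal* if it can be executed on a counter starting at 0, where $\mathsf{dec}$ requires a positive value and $\mathsf{zero}$ requires the value 0. Let
$$\mathit{Err}=\{\triangleright z\triangleleft : z\text{ is not legal}\}.$$
This is a deterministic one-counter language of width at most 2.

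**Definition 3.3 (Admissible class).** A class of recursively enumerable languages is *admissible* if it contains $\mathit{Err}$ and the regular languages, and is closed under inverse morphisms and under intersection with regular languages.

The context-free languages form an admissible class, and so do the deterministic context-free languages.

**Theorem 3.4.**

1. *If all languages of $\mathbf V$ have finite width and $\mathbf V$ determines an RPQ $Q$ in a monotone way, then $Q$ has a Datalog rewriting using $\mathbf V$.*
2. *Let $\mathcal C$ be an admissible class containing a language of infinite width. Then some view $\mathbf V$ with languages in $\mathcal C$ determines some RPQ $Q$ in a monotone way, while every rewriting is coNP-hard and no rewriting is definable in Datalog.*

**Corollary 3.5.** *Among admissible classes of view languages, there is a largest one for which monotone determinacy of an RPQ implies Datalog rewritability. It consists of the recursively enumerable languages of finite width.*

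*Proof.* We only have to check the closure properties of this class. Morphisms preserve prefixes and suffixes, so $\mu(h^{-1}(L))\le\mu(L)$. Let $K$ have a deterministic automaton with $n$ states. Split a witness for $L\cap K$ according to the state reached on $x_i$. Within one part, all the words $x_iy_j$ are in $K$, so that part is a witness for $L$. Thus $\mu(L\cap K)\le n\,\mu(L)$. ∎

**Main idea of the proof.** On a simple path, finite width allows a bounded number of pebbles to represent all view edges that cross a given point. This gives part 1.

With infinite width, a view can pass any number of colors from one segment of a path to the next, so it can describe any graph. We use paths that describe a graph and also carry a computation proving that this graph is not 3-colorable. The view detects incorrect computations and shows nothing of correct ones.

### 3.1. Views of finite width

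Assume that $\mathbf V$ determines $Q$ in a monotone way, and let $(S,\delta,q_0,F)$ be a deterministic automaton for $Q$. We use the template $T$ of [6]. Its nodes are the subsets of $S$. It has a $V$-edge from $X$ to $Y$ when $\delta(X,w)\subseteq Y$ for some $w\in V$. A node is a *source* if it contains $q_0$, and a *target* if it is disjoint from $F$.

Write $(E,u,v)\to T$ if some homomorphism from $E$ to $T$ sends $u$ to a source and $v$ to a target. The following lemma from [6] does not need the view to be regular, as its proof shows.

**Lemma 3.6.** *For nodes $u,v$ of $\mathbf V(D)$, we have $(u,v)\notin Q(D)$ iff $(\mathbf V(D),u,v)\to T$.*

*Proof.* If $(u,v)\notin Q(D)$, map each node $z$ to the set of states $\delta(q_0,w)$, where $w$ labels a possibly empty path from $u$ to $z$. This is a homomorphism of the required kind.

Conversely, let $h$ be such a homomorphism. Build $D'$ by replacing each edge $V(z,z')$ of $\mathbf V(D)$ with a fresh path whose label $w\in V$ satisfies $\delta(h(z),w)\subseteq h(z')$. Every path of $D'$ from $u$ to $v$ takes $q_0$ into $h(v)$, so $(u,v)\notin Q(D')$. Since $\mathbf V(D)\subseteq\mathbf V(D')$, we get $(u,v)\notin Q(D)$. ∎

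We recall the $(l,l+1)$-game on $(E,u,v)$. In each round, Player 1 selects at most $l+1$ nodes of $E$, at most $l$ of which were selected in the previous round. Player 2 must give a homomorphism from the induced substructure to $T$. It must agree with her previous answer on the common nodes, and send $u$ to a source and $v$ to a target when these are selected. She loses if she cannot answer.

For every finite $T$ and every $l$, there is a Datalog program $P_l$ returning exactly the pairs $(u,v)$ for which Player 1 has a winning strategy ([9, 6]; see [10, Section 6.2]). We take
$$l=|T|\cdot\sum_{V\in\mathbf V}\mu(V).$$

**Lemma 3.7.** *Let $D$ be a simple path, and let $u,v$ be nodes of $E=\mathbf V(D)$. If $(E,u,v)\not\to T$, then $(u,v)\in P_l(E)$.*

*Proof.* List the nodes of $E$ as $z_1,\dots,z_r$, in the order of the path. All edges of $E$ go strictly forward. In round $i$, Player 1 selects $A_i=K_{i-1}\cup\{z_i\}$, where $K_0=\emptyset$ and $K_i\subseteq A_i$ is defined below. Let $h(z_i)$ be the value given to $z_i$ in that round. By induction, the answer in round $i$ is the restriction of $h$ to $A_i$.

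Say that $K\subseteq\{z_1,\dots,z_i\}$ *covers* $i$ if, for every edge $V(z_j,z_{j'})$ with $j\le i<j'$, there is $z\in K$ such that $h(z)=h(z_j)$ and $V(z,z_{j'})$. If $K_{i-1}$ covers $i-1$, then $A_i$ covers $i$. Let $K_i$ be a minimal subset of $A_i$ that covers $i$.

By minimality, each $z\in K_i$ has an edge $V_z(z,z^*)$, with $z^*$ after $z_i$, such that no other node of $K_i$ with the same $h$-value has a $V_z$-edge to $z^*$. Consider the nodes $z\in K_i$ with a given $h$-value and a given $V_z=V$. The labels of the subpaths from $z$ to $z_i$, and from $z_i$ to $z^*$, form a witness for $V$ as in Definition 3.1. There are therefore at most $\mu(V)$ such nodes. Hence $|K_i|\le l$, and the moves of Player 1 are allowed.

Suppose that Player 2 survives $r$ rounds, and consider an edge $V(z_j,z_i)$. Some $z\in K_{i-1}$ satisfies $h(z)=h(z_j)$ and $V(z,z_i)$. The answer in round $i$ preserves this last edge, so $V(h(z_j),h(z_i))$ holds in $T$. Thus $h$ witnesses $(E,u,v)\to T$, a contradiction. ∎

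*Proof of Theorem 3.4(1).* If $(u,v)\in P_l(\mathbf V(D))$, then $(\mathbf V(D),u,v)\not\to T$, since Player 2 could otherwise follow a homomorphism. Lemma 3.6 gives $(u,v)\in Q(D)$.

Conversely, let a path of $D$ from $u$ to $v$ have label $w\in Q$. Let $D_w$ be a simple path with label $w$. Its endpoints are nodes of $\mathbf V(D_w)$, and by Lemmas 3.6 and 3.7 the program $P_l$ returns them. The homomorphism $D_w\to D$ induces a homomorphism $\mathbf V(D_w)\to\mathbf V(D)$. Hence $(u,v)\in P_l(\mathbf V(D))$. ∎

### 3.2. Views of infinite width

Fix an admissible class $\mathcal C$ and a language $L\subseteq\Sigma^*$ in $\mathcal C$ of infinite width.

Let $H$ be the structure on $\{1,2,3\}$ in which $\mathsf{Eq}_0$ and $\mathsf{Eq}_1$ are equality and $\mathsf{Neq}$ is inequality. A structure is *colorable* if it has a homomorphism to $H$.

**Describing graphs by words.** Let $\Gamma$ consist of two disjoint copies $\Sigma_0,\Sigma_1$ of $\Sigma$, a separator $\#$, and eight *site letters*. A site letter carries a parity $b\in\{0,1\}$ and two Boolean flags, *tail* and *head*. The morphism $\pi_b:\Gamma^*\to\Sigma^*$ maps $\Sigma_b$ back to $\Sigma$ and erases all other letters.

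A word $\gamma\in\Gamma^*$ describes a structure $J(\gamma)$. Its nodes, called *sites*, are the occurrences of site letters. Let $z$ precede $z'$, and suppose that the factor $\eta$ between them contains exactly one $\#$. Then:

- $\mathsf{Eq}_b(z,z')$ holds if $z$ has parity $b$ and $\pi_b(\eta)\in L$;
- $\mathsf{Neq}(z,z')$ holds if $z$ has the tail flag and $z'$ has the head flag.

There are no other edges.

Let $G$ be a graph with vertices $1,\dots,n$ and edges $(a_1,a'_1),\dots,(a_m,a'_m)$, where $m\ge1$. Define a structure $\widehat G$ on $\{0,\dots,m\}\times\{1,\dots,n\}$ by the edges
$$\mathsf{Eq}_{i\bmod2}\big((i,a),(i+1,a)\big)\quad(i<m),\qquad \mathsf{Neq}\big((i-1,a_i),(i,a'_i)\big)\quad(i\ge1).$$
It is colorable iff $G$ is 3-colorable.

**Lemma 3.8.** *For every such $G$ there is a word $\gamma$ with $J(\gamma)\cong\widehat G$.*

*Proof.* Take a witness of size $n$ for the width of $L$. Its suffixes are distinct, and so are its prefixes. Write $x=\alpha_0\cdots\alpha_n$ and $y=\beta_0\cdots\beta_n$, so that the suffixes are the words $\alpha_j\cdots\alpha_n$ and the prefixes are the words $\beta_0\cdots\beta_{j-1}$, for $1\le j\le n$.

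Let $\gamma=\gamma_0\#\cdots\#\gamma_m$ where, for $b=i\bmod2$,
$$\gamma_i=\beta_0^{(1-b)}\alpha_0^{(b)}\;s_{i,1}\;\beta_1^{(1-b)}\alpha_1^{(b)}\;s_{i,2}\cdots s_{i,n}\;\beta_n^{(1-b)}\alpha_n^{(b)}.$$
Superscripts indicate the copy of $\Sigma$, and the $s_{i,j}$ are sites of parity $b$.

The image under $\pi_b$ of the factor between $s_{i,j}$ and $s_{i+1,j'}$ is $\alpha_j\cdots\alpha_n\beta_0\cdots\beta_{j'-1}$. So the $\mathsf{Eq}_b$-edges form a perfect matching between the sites of $\gamma_i$ and those of $\gamma_{i+1}$, whatever the flags are. These matchings form $n$ disjoint chains. Number the chains, and call $(i,a)$ the site of $\gamma_i$ on chain $a$. Give the tail flag exactly to the sites $(i-1,a_i)$, and the head flag exactly to the sites $(i,a'_i)$. ∎

We need no bound on the length of $\gamma$, because the reduction will only construct $\widehat G$.

**Certifying non-colorability.** Let
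$$K=\{\gamma: J(\gamma)\text{ is not colorable}\}.$$
The edges of $J(\gamma)$ can be enumerated, and adding edges preserves non-colorability. Hence $K$ is recursively enumerable. By Minsky's theorem [15], it is accepted by a nondeterministic automaton with one-way input and two counters.

We use this in the following form. There are a finite set $\Theta$ of transitions, a regular language $\mathit{Run}\subseteq\Theta^*$, and morphisms $g:\Theta^*\to\Gamma^*$ and $g_1,g_2:\Theta^*\to\{\mathsf{inc},\mathsf{dec},\mathsf{zero}\}^*$ such that
$$K=\{g(\rho):\rho\in\mathit{Run},\ g_1(\rho)\text{ and }g_2(\rho)\text{ are legal}\}.$$
Each of these morphisms sends a transition to a letter or to $\varepsilon$. We call the words $\rho$ in this formula *accepting*.

Let $\Delta=\Theta\cup\{\bar t:t\in\Theta\}$, and let $g,g_1,g_2$ erase the barred letters. Let $d$ be the morphism $t\mapsto t\bar t$. A *site transition* is a transition $t$ such that $g(t)$ is a site letter. On a path labeled $\triangleright d(\rho)\triangleleft$, we place each site of $g(\rho)$ at the node between the corresponding letters $t$ and $\bar t$.

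**The view and the query.** Let $\Omega$ be the set of edges of $H^+$, and let $\Omega_\lambda$ be the set of those with label $\lambda$. The database alphabet is $\sigma=\Delta\cup\{\triangleright,\triangleleft\}\cup\Omega$.

The letters of $\{\triangleright\}\cup\Omega_{\mathsf{In}}$ are *opening*, those of $\{\triangleleft\}\cup\Omega_{\mathsf{Out}}$ are *closing*, and the others are *inner*. A word is *framed* if it consists of an opening letter, any number of inner letters, and a closing letter. The query is the regular language
$$Q=\{w: w\text{ is framed and is not a walk of }H^+\}.$$

The view consists of the following eight languages. Here $t,t'$ range over site transitions, $z$ ranges over $\Delta^*$, and $\eta$ ranges over the words of $\Delta^*$ such that $g(\eta)$ contains exactly one $\#$.
$$\begin{aligned}
V_{\mathsf{In}}&=\Omega_{\mathsf{In}}\cup\{\triangleright zt\},\\
V_{\mathsf{Out}}&=\Omega_{\mathsf{Out}}\cup\{\bar tz\triangleleft\},\\
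V_{\mathsf{Neq}}&=\Omega_{\mathsf{Neq}}\cup\{\bar t\eta t': g(t)\text{ has the tail flag},\ g(t')\text{ has the head flag}\},\\
V_{\mathsf{Eq}_b}&=\Omega_{\mathsf{Eq}_b}\cup\{\bar t\eta t': g(t)\text{ has parity }b,\ \pi_b(g(\eta))\in L\}\qquad(b=0,1),\\
B_0&=Q\setminus\triangleright d(\mathit{Run})\triangleleft,\\
B_j&=\{\triangleright z\triangleleft: g_j(z)\text{ is not legal}\}\qquad(j=1,2).
\end{aligned}$$
Note that $B_0,B_1,B_2\subseteq Q$. In view images we write $\lambda$ for $V_\lambda$.

All eight languages are in $\mathcal C$. Each of $B_1,B_2$ is the intersection of a regular language with an inverse morphic image of $\mathit{Err}$. The language $V_{\mathsf{Eq}_b}$ is the intersection of a regular language with $f_b^{-1}(L)$, where $f_b$ equals $\pi_b\circ g$ on $\Delta$ and sends every other letter to a fixed word of $L$. The other four are regular.

**Lemma 3.9.** *The view $\mathbf V$ determines $Q$ in a monotone way.*

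*Proof.* Let $\mathbf V(D)\subseteq\mathbf V(D')$, and let a path of $D$ from $u$ to $v$ have label $w\in Q$. If $w\in B_j$ for some $j$, then $(u,v)\in B_j(D')\subseteq Q(D')$.

Otherwise $w=\triangleright d(\rho)\triangleleft$ with $\rho$ accepting, so $J=J(g(\rho))$ is not colorable. Placing the sites on the path gives a homomorphism $\varphi$ from $J^+$ to $\mathbf V(D)$, and hence to $\mathbf V(D')$, with $\varphi(\mathsf{src})=u$ and $\varphi(\mathsf{tgt})=v$. For each edge of $J^+$, choose a path of $D'$ witnessing its image.

Suppose that $(u,v)\notin Q(D')$. Then every framed word labeling a path of $D'$ from $u$ to $v$ is a walk of $H^+$. For a site $z$, the witnesses of $\mathsf{In}(\mathsf{src},z)$ and $\mathsf{Out}(z,\mathsf{tgt})$ together form such a path. So they are single letters of $\Omega$, and they meet at some color $c(z)\in\{1,2,3\}$.

For an edge $\lambda(z,z')$ of $J$, the witnesses of $\mathsf{In}(\mathsf{src},z)$, $\lambda(z,z')$ and $\mathsf{Out}(z',\mathsf{tgt})$ also form such a path. So the middle one is an edge $\lambda(c(z),c(z'))$ of $H$. Thus $c$ colors $J$, a contradiction. ∎

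From now on, we regard $J^+$ as a structure over the view schema, with $B_0,B_1,B_2$ empty.

**Lemma 3.10.**

1. *If $J$ is nonempty and colorable, then $J^+=\mathbf V(D)$ for some $D$ with $Q(D)=\emptyset$.*
2. *If $J\cong J(\gamma)$ is not colorable, then $J^+=\mathbf V(D)$ for some $D$ with $(\mathsf{src},\mathsf{tgt})\in Q(D)$.*

*Proof.* (1) Fix a homomorphism $J^+\to H^+$ extending a coloring, and obtain $D$ by labeling each edge of $J^+$ with its image. Every nonempty path of $D$ spells a walk of $H^+$. So $Q(D)$ and the $B_j(D)$ are empty, and $V_\lambda(D)$ is the set of $\lambda$-edges of $J^+$.

(2) Choose an accepting $\rho$ with $g(\rho)=\gamma$, and let $D$ be a simple path labeled $\triangleright d(\rho)\triangleleft$. The only framed factor of this word is the whole word, which is in $Q$ and in no $B_j$. The other five languages select exactly the edges of $J(\gamma)^+$. It remains to rename the nodes. ∎

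*Proof of Theorem 3.4(2).* Let $R$ be any rewriting. By Lemmas 3.8 and 3.10, $\widehat G^+$ is a view image for every graph $G$ with at least one edge, and
$$(\mathsf{src},\mathsf{tgt})\in R(\widehat G^+)\iff G\text{ is not 3-colorable}.$$
Since $\widehat G^+$ is computable in polynomial time, $R$ is coNP-hard.

Now suppose that $R$ is in Datalog. Let $J_G$ be the structure on the vertices of $G$ in which $\mathsf{Eq}_0$ and $\mathsf{Eq}_1$ are equality and $\mathsf{Neq}$ is adjacency. If $G$ is 3-colorable, then $R(J_G^+)=\emptyset$ by Lemma 3.10(1). Otherwise $R(J_G^+)\neq\emptyset$, because $(i,a)\mapsto a$ gives a homomorphism $\widehat G^+\to J_G^+$.

If two graphs are equivalent in $k$-variable infinitary logic, then so are their structures $J_G^+$: in the pebble game, Duplicator copies the moves on $\mathsf{src}$ and $\mathsf{tgt}$. Hence 3-colorability would be definable in $L^\omega_{\infty\omega}$. Dawar proved that it is not [8]. ∎

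**Corollary 3.11.** *There is a view made of four regular and four deterministic one-counter languages that determines an RPQ in a monotone way, and for which every rewriting is coNP-hard.*

*Proof.* Take $L=\{a^nb^n:n\ge1\}$ in the construction. ∎

This matches the coNP upper bound of [10, Section 6.1], which also follows from Lemma 3.6.

## 4. Determinacy without monotonicity

We return to regular views and assume only determinacy.

**Theorem 4.1.** *In both statements below, $\mathbf V$ determines $Q$, and all their languages consist of words of length at most five.*

1. *For every NP pair, some such $(\mathbf V,Q)$ is hard for it.*
2. *Some such $(\mathbf V,Q)$ has no rewriting in $C^\omega_{\infty\omega}$, and hence none in fixed-point logic with counting.*

**Main idea of the proof.** Two databases with the same view and different answers will provide two colorings of one finite structure. Equality of the views forces this structure to satisfy certain path inclusions. Together with finiteness, these inclusions force it to contain a homomorphic image of a square grid. We choose the two kinds of coloring so that no grid admits both.

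### 4.1. From path inclusions to views

Let $\Lambda$ be an alphabet with a distinguished letter $\iota$. A *path inclusion* [1] is an expression $X\sqsubseteq Y$, where $X$ and $Y$ are finite sets of nonempty words over $\Lambda$. It holds in $M$ if $X(M)\subseteq Y(M)$.

Fix a finite set $I$ of inclusions whose words have length at most $m$, where $m\ge1$. A *model* is a finite $\Lambda$-structure that satisfies $I$ and has an $\iota$-edge. If $M$ is a model, then $M^+$ satisfies
$$I'=I\cup\{\mathsf{In}\cdot\Lambda\sqsubseteq\mathsf{In},\ \ \Lambda\cdot\mathsf{Out}\sqsubseteq\mathsf{Out}\}.$$
Let $M^*$ be $M^+$ expanded with an empty relation $B$, and with a relation $C_{X,Y}=Y(M^+)$ for each $X\sqsubseteq Y$ in $I'$.

**Proposition 4.2.** *Let $T_0,T_1$ be finite $\Lambda$-structures such that no model has homomorphisms to both. There are $\mathbf V$ and $Q$, with words of length at most $m+2$, such that:*

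1. *$\mathbf V$ determines $Q$;*
2. *if a model $M$ has a homomorphism to $T_s$, then $M^*=\mathbf V(D)$ for some $D$, where $Q(D)=\emptyset$ if $s=0$ and $Q(D)=\{(\mathsf{src},\mathsf{tgt})\}$ if $s=1$.*

*Proof.* Let $T$ be the disjoint union of $T_0^+$ and $T_1^+$, and let $\sigma$ be its set of edges. Each letter has a *side* in $\{0,1\}$ and a *type*, which is its label in $T$. Types extend to words. For a set $X$ of types, let $X_s$ be the set of walks of $T_s^+$ with type in $X$.

Call the words of $\mathsf{In}\cdot\Lambda^{\le m}\cdot\mathsf{Out}$ *short*. The view consists of:

- for each $\lambda\in\Lambda\cup\{\mathsf{In},\mathsf{Out}\}$, the set $V_\lambda$ of letters of type $\lambda$;
- the set $B$ of words that have a short type and are not walks of $T$;
- for each $X\sqsubseteq Y$ in $I'$, the set $C_{X,Y}=X_1\cup Y_0\cup Y_1$.

The query is $Q=B\cup\{\mathsf{In}\cdot\iota\cdot\mathsf{Out}\}_1$.

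For (2), obtain $D$ by labeling each edge of $M^+$ with its image in $T_s^+$. All nonempty paths of $D$ spell walks of side $s$. Hence $B(D)=\emptyset$, and $Q(D)$ is as stated. Since $X(M^+)\subseteq Y(M^+)$, we have $C_{X,Y}(D)=Y(M^+)$ for both values of $s$.

For (1), suppose that $\mathbf V(D)=\mathbf V(D')$ and $(u,v)\in Q(D)\setminus Q(D')$. Then $(u,v)\notin B(D')=B(D)$. Let $E$ be the structure formed by the relations $V_\lambda$ of the common view. A *short path* is a path of $E$ from $u$ to $v$ with a short label.

A short path can be lifted to $D$ by choosing, independently at each step, a letter witnessing the edge. Every lift is a walk of $T$, so all its letters have the same side. A short path has at least two edges, so changing one letter cannot change that side. Thus all its lifts to $D$ have the same side. The same holds for its lifts to $D'$.

Call a short path *good* if its lifts to $D$ have side 1 and its lifts to $D'$ have side 0. We make three observations.

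(a) *A short path sharing an edge with a good path is good.* The shared edge determines both sides.

(b) *Some good path has label $\mathsf{In}\cdot\iota\cdot\mathsf{Out}$.* The witness of $(u,v)\in Q(D)$ has this type and has side 1. The lifts of the same path to $D'$ are not in $Q$, so they have side 0.

(c) *Let $X\sqsubseteq Y$ be in $I'$, and let a good path have a subpath from $z$ to $z'$ with label in $X$. Suppose that the whole label stays short when this factor is replaced by any word of $X\cup Y$. Then the subpath can be replaced by one with label in $Y$, so that the resulting path is good.*

To see (c), lift the subpath to $D$. This gives $(z,z')\in C_{X,Y}(D)=C_{X,Y}(D')$. Take a witness in $D'$, and substitute the corresponding path of $E$ for the subpath. The result is short. It keeps the first or the last edge of the original path, since no word of $X$ contains both $\mathsf{In}$ and $\mathsf{Out}$. By (a) it is good. So the witness has side 0, and therefore belongs to $Y_0$.

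Let $Z$ be the set of nodes $z$ such that $u\xrightarrow{\mathsf{In}}z\xrightarrow{\mathsf{Out}}v$ is a good path. Applying (c) repeatedly to the two additional inclusions of $I'$ shows that every inner node of a good path is in $Z$.

Let $M$ be the $\Lambda$-structure induced by $E$ on $Z$. By (b), it has an $\iota$-edge. Let $X\sqsubseteq Y$ be in $I$, and take a path of $M$ from $z$ to $z'$ with label in $X$. Adding the edges $\mathsf{In}(u,z)$ and $\mathsf{Out}(z',v)$ gives a short path, which is good by (a). By (c), there is a path from $z$ to $z'$ with label in $Y$ and with all its nodes in $Z$. Hence $M$ is a model.

For each $z\in Z$, fix letters of $D$ witnessing $\mathsf{In}(u,z)$ and $\mathsf{Out}(z,v)$. They meet at a node $c(z)$ of $T_1$. For an edge $\lambda(z,z')$ of $M$, lifting the short path through $z$ and $z'$ shows that $\lambda(c(z),c(z'))$ holds in $T_1$. So $c$ is a homomorphism $M\to T_1$. In the same way, $D'$ gives a homomorphism $M\to T_0$. This contradicts the hypothesis. ∎

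### 4.2. Squares and tilings

Let $\mathsf{East}=\{\mathsf{east}_0,\mathsf{east}_1\}$ and $\mathsf{North}=\{\mathsf{north}_0,\mathsf{north}_1\}$. The index of a label is called its *bit*. A *square* of size $N\ge1$ has nodes $\{0,\dots,N\}^2$. It has one $\mathsf{East}$ edge from $(i,j)$ to $(i+1,j)$ for $i<N$, and one $\mathsf{North}$ edge from $(i,j)$ to $(i,j+1)$ for $j<N$.

A *tile set* is a finite structure over these four labels. Each of its nodes, called *tiles*, carries a subset of the marks *left*, *right*, *bottom* and *top*, subject to two conditions:

- along an $\mathsf{East}$ edge $(c,c')$, the tile $c$ is not right, $c'$ is not left, and they agree on bottom and top;
- along a $\mathsf{North}$ edge $(c,c')$, the tile $c$ is not top, $c'$ is not bottom, and they agree on left and right.

A *tiling* of a square is a homomorphism to the tile set that sends $(0,0)$ to a left bottom tile and $(N,N)$ to a right top tile. In a tiling, the marks at each node are exactly the borders on which it lies. Two tile sets are *exclusive* if no square is tiled by both.

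We now fix $\Lambda=\mathsf{East}\cup\mathsf{North}\cup\{\iota,p,a,b\}$ and the following set $I$, for which $m=3$:
$$\iota\sqsubseteq p,\qquad p\sqsubseteq apb\mid ab,\qquad apb\sqsubseteq p,$$
$$a\sqsubseteq\mathsf{East},\qquad b\sqsubseteq\mathsf{North},\qquad\mathsf{East}\cdot\mathsf{North}\sqsubseteq\mathsf{North}\cdot\mathsf{East}.$$

We expand each tile set to a $\Lambda$-structure. The relation $\iota(c,c')$ holds iff $c$ is left bottom and $c'$ is right top. The relation $p(c,c')$ holds iff $c$ is left or $c'$ is not top. The relations $a$ and $b$ hold for all pairs.

A square $S$ of size $N$ expands to a model $M_S$. Put $x_n=(n,0)$ and $y_n=(N,N-n)$, so that $x_N=y_N$. Add the edge $\iota(x_0,y_0)$ and, for each $n<N$, the edges $p(x_n,y_n)$, $a(x_n,x_{n+1})$ and $b(y_{n+1},y_n)$. Every tiling of $S$ is a homomorphism from $M_S$ to the expanded tile set.

**Lemma 4.3.** *If $T_0$ and $T_1$ are exclusive, then no model has homomorphisms to both.*

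*Proof.* Let $M$ be a model with homomorphisms $f_s:M\to T_s$, and let $\iota(x_0,y_0)$ be one of its edges.

We claim that $M$ has a path labeled $a^Nb^N$ from $x_0$ to $y_0$, for some $N\geq1$. If not, the first two inclusions give infinite sequences with $p(x_n,y_n)$, $a(x_n,x_{n+1})$ and $b(y_{n+1},y_n)$. Since $M$ is finite, $x_n=x_{n+r}$ for some $n$ and some $r\ge1$. So $p(x_{n+r},y_n)$ holds, and $n$ applications of $apb\sqsubseteq p$ give $p(x_r,y_0)$. But $f_0(y_0)$ is top, while $f_0(x_r)$ is not left, because $x_r$ has an incoming $\mathsf{East}$ edge. This contradicts the definition of $p$ in $T_0$, and proves the claim.

Thus $M$ has a path from $x_0$ to $y_0$ with label in $\mathsf{East}^N\mathsf{North}^N$. Name its nodes
$$\varphi(0,0),\dots,\varphi(N,0),\dots,\varphi(N,N).$$
For increasing $j$ and decreasing $i$, apply the last inclusion to $\varphi(i,j),\varphi(i+1,j),\varphi(i+1,j+1)$, and call the new middle node $\varphi(i,j+1)$. Each grid edge receives a label exactly once. We obtain a square and a homomorphism $\varphi$ from it to $M$. Both $f_0\circ\varphi$ and $f_1\circ\varphi$ are tilings, a contradiction. ∎

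### 4.3. The two lower bounds

**Lemma 4.4.** *For every NP pair $(A_0,A_1)$, there are exclusive tile sets $T_0,T_1$ and a polynomial-time map $w\mapsto S_w$ to squares such that $T_s$ tiles $S_w$ whenever $w\in A_s$.*

*Proof.* This is the usual tableau construction. Fix a prefix-free binary encoding $\langle w\rangle$ of linear length. Take a nondeterministic one-tape machine that accepts exactly the tapes beginning with some $\langle w\rangle$, $w\in A_s$, and does so in time polynomial in $|w|$. Let its accepting configurations repeat.

Row $j$ of a $T_s$-tiling describes the configuration at time $j$. A tile records a tape symbol, the state and chosen transition if the head is present, and the head moves across its two sides. Horizontal edges check that these moves agree, and vertical edges check the next symbol and state. The head cannot cross a border. In the bottom row, the head is at the left in the initial state, and each cell holds the bit of its outgoing $\mathsf{East}$ edge, the last cell being blank. In the top row, the state is accepting.

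If $T_s$ tiles a square, then its bottom row begins with $\langle w\rangle$ for some $w\in A_s$. This $w$ is unique, so the tile sets are exclusive. Let $S_w$ be a square of sufficient polynomial size, whose bottom row begins with $\langle w\rangle$ and whose other bits are 0. ∎

*Proof of Theorem 4.1(1).* By Lemma 4.3, Proposition 4.2 applies to these tile sets. The reduction is $w\mapsto(M_{S_w}^*,\mathsf{src},\mathsf{tgt})$. ∎

*Proof of Theorem 4.1(2).* We use the parity construction of Cai, Fürer and Immerman [4]. All sums are modulo 2.

A tile of $T_s$ consists of a set of marks and one bit for each direction in which the marks allow a neighbor. Its bits sum to $s$ if it is left bottom, and to 0 otherwise. There is an edge $\mathsf{east}_\beta(c,c')$ when the marks allow it and the east bit of $c$ plus the west bit of $c'$ equals $\beta$. The $\mathsf{North}$ edges are defined likewise. The edge bits of a square tiled by $T_s$ sum to $s$, so $T_0$ and $T_1$ are exclusive. Take the corresponding $\mathbf V$ and $Q$ from Proposition 4.2.

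Fix $k$, and consider the grid of size $N=k$. Let $e_0$ be its edge from $(0,0)$ to $(1,0)$, and let $\chi$ be the indicator function of $e_0$. For a grid node $z$, let $U_z$ be the group of bit vectors of sum 0 indexed by the edges at $z$.

The structure $M_s$ has the nodes $(z,\xi)$ with $\xi\in U_z$. For a grid edge $e$ from $z$ to $z'$, join every $(z,\xi)$ to every $(z',\xi')$ by an edge with the direction of $e$ and with bit
$$\xi(e)+\xi'(e)+s\,\chi(e).$$
The relations $\iota,p,a,b$ hold according to the first components, as in $M_S$.

Once bits are ignored, all relations of $M_s$ are full preimages of those of $M_S$. The inclusions of $I$ ignore bits, so $M_s$ is a model. It maps to $T_s$: send $(z,\xi)$ to the tile with the marks of $z$ and the bits $\xi$, adding $s$ to the east bit when $z=(0,0)$. Hence every rewriting is empty on $M_0^*$ and nonempty on $M_1^*$. It remains to show that Duplicator wins the bijective $k$-pebble game on these two structures.

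A *shift* is a family $\alpha_z\in U_z$ such that $\alpha_z(e)+\alpha_{z'}(e)=\chi(e)$ for all grid edges $e=(z,z')$ except one, called its *defect*. It defines the bijection $(z,\xi)\mapsto(z,\xi+\alpha_z)$, extended by the identity on $\mathsf{src}$ and $\mathsf{tgt}$. This bijection preserves and reflects all relations, except for the bits over the defect. In particular, the relations $C_{X,Y}$ depend only on first components.

Duplicator maintains a shift that matches the pebbles and whose defect lies within a row without pebbles. She starts with the zero shift, whose defect is $e_0$.

If the defect $e$ and another edge $e'$ meet at $z$, then flipping $\alpha_z$ on $e$ and $e'$ moves the defect to $e'$. After a pebble is lifted, at most $k-1$ remain, so some column is free. For every grid node $z$, some row is free and does not contain $z$. Move the defect into that row, along its current row and the free column. This gives a shift $\alpha^z$ that agrees with $\alpha$ at all pebbled nodes.

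Duplicator plays the bijection $(z,\xi)\mapsto(z,\xi+\alpha^z_z)$, again fixing $\mathsf{src}$ and $\mathsf{tgt}$. If the pebble is placed over $z$, she adopts $\alpha^z$. If it is placed on $\mathsf{src}$ or $\mathsf{tgt}$, she keeps $\alpha$. The invariant is preserved, so she wins. ∎

## 5. Non-regular queries

We finally relax the regularity of the query alone.

**Theorem 5.1.** *For every NP pair, there are an RPQ view $\mathbf V$ and a context-free path query $Q$ such that $\mathbf V$ determines $Q$ in a monotone way and $(\mathbf V,Q)$ is hard for the pair.*

*Proof.* Take disjoint exclusive tile sets $T_0,T_1$ from Lemma 4.4. We will write a tiled square along a path. A regular view will report conflicts between tiles of consecutive rows, and the query will select those that occur within one column.

A *cell* is a letter $(\beta,\beta',c)$, where $c$ is a tile of $T_0$ or $T_1$. The bits $\beta$ and $\beta'$ stand for the outgoing $\mathsf{East}$ and $\mathsf{North}$ edges, and are ignored where these edges do not exist. Let $C$ be the set of cells. Put
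$$\sigma=C\cup\{\triangleright,\triangleleft,\#,o\},\qquad F=\triangleright\#(C^+\#)^+\triangleleft.$$

The blocks of a word of $F$ are its rows, numbered from 0. Even rows are read from left to right, and odd rows from right to left. The word is *well shaped* if it has $N+1$ rows of length $N+1$ for some $N\ge1$. It then describes a square with a tile at each node. We use five languages.

- $F_s$, for $s=0,1$, is the regular set of words of $F$ such that all tiles are in $T_s$, the $\mathsf{East}$ edges within rows are respected, the first cell is left bottom, and the rightmost cell of the last row is right top.
- $W$ is regular. It contains the letter $o$ and the words of $C\,C^*\#\,C^*C$ whose first and last tiles are not joined by $\mathsf{north}_{\beta'}$, where $\beta'$ is the north bit of the first cell.
- $X$ is the set of words of $F$ that are not well shaped. It is context-free: such a word has a single row, or two consecutive rows of different lengths, or a first row whose length differs from the number of rows.
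- $Y=\bigcup_{n\ge0}\triangleright(C\mid\#)^*\,\#\,C^n\,W\,C^n\,\#\,(C\mid\#)^*\triangleleft$ is context-free.

Since rows alternate in direction, the two factors $C^n$ in $Y$ express that two cells of a well-shaped word are in the same column. So a well-shaped word of $F_s$ describes a $T_s$-tiling iff it is not in $Y$. Let
$$Q=(F\setminus F_0)\cup X\cup Y.$$
The view consists of $W$, of $B=F\setminus(F_0\cup F_1)$, of the three single letters $\triangleright,\triangleleft,\#$, and, for each pair of bits, of the set of cells with these bits.

*Monotone determinacy.* Let $\mathbf V(D)\subseteq\mathbf V(D')$, and let a path of $D$ from $u$ to $v$ have label $w\in Q$. Every subpath without $o$ has a counterpart in $D'$ with the same label up to tiles. Every subpath with label in $W$, or in $B$, has a counterpart with label in the same language. So if $w$ is in $B$, $X$ or $Y$, then $(u,v)\in Q(D')$.

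Otherwise $w$ describes a $T_1$-tiling of a square. Its counterpart $w'\in F$ in $D'$ describes the same square. If $w'$ were not in $Q$, it would be in $F_0\setminus Y$ and would describe a $T_0$-tiling. This is impossible, so $(u,v)\in Q(D')$.

*Hardness.* Let $T_s$ tile a square $S$. Take a simple path from $u$ to $v$ describing this tiling, with the ignored bits set to 0. For every two cells that lie in consecutive rows and in different columns, add an $o$-edge from the node before the earlier cell to the node after the later one. Call the result $D$.

Then $B(D)$ is empty. The tiling has no conflict within a column, so $W(D)$ is exactly the set of $o$-edges. Hence $\mathbf V(D)$ depends only on $S$, and can be computed from $S$ in polynomial time.

If $s=1$, the path itself witnesses $(u,v)\in Q(D)$. If $s=0$, its label is not in $Q$. Any other witness would have its label in $Y$, with $o$ as the $W$-factor. That $o$-edge would join two cells of one column, and there is no such edge. So $(u,v)\notin Q(D)$. Taking $S=S_w$ gives the reduction. ∎

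The two hardness results for NP pairs are matched by the known upper bound.

**Corollary 5.2.** *For each of the following settings, $Q(D)$ is always computable from $\mathbf V(D)$ in polynomial time if and only if every NP pair is P-separable:*

1. *$\mathbf V$ determines $Q$, and all their languages are finite;*
2. *$\mathbf V$ determines $Q$, and all their languages are regular;*
3. *$\mathbf V$ is regular, $Q$ is context-free, and $\mathbf V$ determines $Q$ in a monotone way.*

*Proof.* Theorems 4.1(1) and 5.1 give the "only if" directions. For the converse we use [10, Lemma 4.1]: for a fixed RPQ view, every view image $E$ has a preimage of size quadratic in $|E|$. Context-free path queries can be evaluated in polynomial time. So the triples $(\mathbf V(D),u,v)$ with $(u,v)\in Q(D)$ form a set in NP, as do those with $(u,v)\notin Q(D)$. By determinacy, these sets are disjoint. A polynomial-time separator computes $Q(D)$ from $\mathbf V(D)$. ∎

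A set in NP ∩ coNP forms an NP pair with its complement. Polynomial-time rewritings in any of these settings would therefore imply P = NP ∩ coNP.

## 6. Conclusions

The Datalog rewriting theorem of [10] extends from regular views to views of finite width, and among admissible classes it extends no further. For context-free views, the coNP bound is tight. If instead one drops monotonicity, or allows a context-free query, then the existence of polynomial-time rewritings becomes equivalent to the P-separability of all NP pairs.

Our converse for views uses the language $\mathit{Err}$ to check computations. We do not classify the classes that lack this language, nor individual views of infinite width. Another open point is whether finite width is decidable for deterministic context-free languages.
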